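# CONDITIONAL DISTANCE COVARIANCE AT A FIXED BANDWIDTH

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional distance independence test estimates the dependence between $X$ and $Y$ given $Z$ through Gaussian kernel weights. We ask when its statistic has mean exactly zero. If $X,Y$ have second moments and $Z$ has a density, this happens if and only if $X$ and $Y$ are conditionally independent given a copy of $Z$ contaminated by Gaussian noise. A sufficient condition is that $Z$ splits into two parts, carrying independent noise, such that $X$ and the first part are independent of $Y$ and the second. We prove two converses, neither of which assumes smoothness, monotonicity or a model for $X$ and $Y$. First, for an arbitrary law and almost every choice of coordinatewise bandwidths, a splitting of the coordinates is necessary. Second, for a nonsingular normal $Z$ and a common bandwidth outside a square-summable set, an orthogonal splitting is necessary. The second result rests on a theorem for the heat equation: two bounded real solutions whose product is a solution depend on orthogonal variables. Counterexamples show that exceptional bandwidths occur, and that normality cannot be dropped from the second result in any dimension above one.

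**Keywords:** Conditional distance covariance; Gaussian kernel; Measurement error; Residual confounding; Titchmarsh convolution theorem

## 1. INTRODUCTION

Conditioning on a continuous variable is seldom exact. A nonparametric procedure pools observations with nearby values of the variable, and an experiment records the variable with error. Either operation can create dependence between two variables that are conditionally independent.

Wang et al. (2015) introduced the conditional distance covariance (CDCov), which vanishes exactly under conditional independence, and built the conditional distance independence test (CDIT) from Gaussian kernel weights. Under smoothness conditions, they showed that the bias of the statistic is $O(h^2)$ as the bandwidth $h$ tends to zero. Every application, however, uses a positive bandwidth. For which laws does the statistic then have mean zero? Its polynomial form turns this into an exact probabilistic question: when is $X\perp Y\mid Z+hN$, where $N$ is an independent standard normal vector?

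Earlier work treats particular models or bounds the size of the effect. Shah and Peters (2020) showed that conditional independence cannot be tested without restricting the null hypothesis, and Kim et al. (2022) bounded the error caused by binning $Z$ under smoothness conditions. Ogburn and VanderWeele (2013) and Zhang and Lee (2024) gave monotonicity conditions under which adjustment for a mismeasured confounder reduces bias. For jointly normal variables, our question concerns minors of a perturbed covariance matrix. These are polynomials in the noise variances, so they vanish either identically or on a null set; see Leonelli (2026), and Blom et al. (2018) for related calculations. None of this determines whether nonlinear mechanisms can make the residual dependence cancel exactly.

Our answer is also related to the problem of unlinking independent functions of a normal vector by a rotation (Kagan et al., 1973). Unlinking is known for quadratic forms (Craig, 1943), multiple Wiener integrals (Üstünel and Zakai, 1989) and certain convex polynomials (Bhandari and Basu, 2006). Those results assume independence under one normal law and restrict the functions. Our hypothesis involves a family of normal laws, but the functions are arbitrary bounded regression functions and are only known to be uncorrelated.

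We show that conditional independence survives the noise at a generic bandwidth only when the law separates into two independent systems. This is proved for arbitrary laws with coordinatewise bandwidths, and for a common bandwidth when $Z$ is scalar or nonsingular normal.

In Section 2 we compute the mean of the statistic and describe its possible zeros. Section 3 gives the two characterizations and their consequences for graphical models and for the CDIT. Section 4 presents counterexamples that delimit the results, and Section 5 lists the remaining questions. The proofs of the theorems are in the Appendix.

## 2. SMOOTHED CONDITIONAL DISTANCE COVARIANCE

### 2.1 Definition

Let $(X,Y,Z)$ take values in $\mathbb R^p\times\mathbb R^q\times\mathbb R^r$, and let $N\sim N(0,I)$ be an independent $r$-vector. For $H=\operatorname{diag}(h_1,\dots,h_r)$ with nonrandom positive entries, let $K_H$ be the density of $HN$. The vector $Z_H=Z+HN$ has the positive density $f_H(z)=EK_H(Z-z)$, and

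$$E_{H,z}\,\psi(X,Y)=\frac{E[\psi(X,Y)K_H(Z-z)]}{f_H(z)} \tag{1}$$

defines a version of the law of $(X,Y)$ given $Z_H=z$. Wang et al. (2015) use the common bandwidth $H=hI$, for which we write $Z_h$.

**Definition 1 (Smoothed CDCov)**—The smoothed CDCov $\mathscr D_H(z)$ is the distance covariance (Székely et al., 2007) of $X$ and $Y$ under the law (1).

**Definition 2 (Neutral bandwidth)**—The bandwidth $H$ is *neutral* if $X\perp Y\mid Z_H$. We put $\mathcal H=\{h>0: hI\text{ is neutral}\}$.

Let $\pi_{\mathcal E}$ denote the orthogonal projection onto a subspace $\mathcal E\subset\mathbb R^r$. The next term is adapted from Courtade (2024).

**Definition 3 (Splitting)**—The law of $(X,Y,Z)$ *splits along* $\mathcal E$ if $(X,\pi_{\mathcal E}Z)$ is independent of $(Y,\pi_{\mathcal E^\perp}Z)$. It *splits* if this holds for some $\mathcal E$, possibly $\{0\}$ or $\mathbb R^r$.

A law that splits satisfies $X\perp Y\mid Z$. If also $H\mathcal E=\mathcal E$, the two projections of $HN$ are independent. The law of $(X,Y,Z_H)$ then splits too, and $H$ is neutral.

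**A Working Example:** In Example 1 of Wang et al. (2015), the three variables are jointly normal with unit variances, $\operatorname{Cov}(X,Y)=0.36$ and $\operatorname{Cov}(X,Z)=\operatorname{Cov}(Y,Z)=0.6$. Although $X\perp Y\mid Z$,

$$\operatorname{Cov}(X,Y\mid Z_h)=0.36-\frac{0.36}{1+h^2}>0 .$$

Hence no bandwidth is neutral.

### 2.2 Properties of the mean and its zeros

For an i.i.d. sample of size $n\ge5$, put $d^X_{ij}=|X_i-X_j|$, $d^Y_{ij}=|Y_i-Y_j|$,

$$d_{ijkl}=(d^X_{ij}+d^X_{kl}-d^X_{ik}-d^X_{jl})(d^Y_{ij}+d^Y_{kl}-d^Y_{ik}-d^Y_{jl}),$$

and $d^s_{ijkl}=d_{ijkl}+d_{ijlk}+d_{ilkj}$. The CDIT statistic is

$$\mathscr S_n=\binom n5^{-1}\sum_{i<j<k<l<u}d^s_{ijkl}\prod_{m\in\{i,j,k,l\}}K_H(Z_m-Z_u).$$

Symmetrizing over the role of $u$ does not change its mean.

**Theorem 1 (Exact mean)**—If $E|X|^2+E|Y|^2<\infty$, then

$$E\mathscr S_n=12\,E[f_H^4(Z)\,\mathscr D_H^2(Z)]\ge0 .$$

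If in addition $Z$ has a density, then $E\mathscr S_n=0$ if and only if $H$ is neutral.

Under the null hypothesis the target of $\mathscr S_n$ is zero, so the neutral bandwidths are those at which the statistic is unbiased. Call a subset of $(0,\infty)$ *sparse* if the sum of $\min(h^2,h^{-2})$ over its elements is finite. A sparse set is countable and has no accumulation point in $(0,\infty)$.

**Theorem 2 (Dichotomy)**—For every law of $(X,Y,Z)$, the following hold.

- **i.** Either $\mathcal H=(0,\infty)$ or $\mathcal H$ is sparse. In the second case, if $Ee^{\varepsilon|Z|^2}<\infty$ for some $\varepsilon>0$, then $\sum_{h\in\mathcal H}h^2<\infty$.
- **ii.** If $\mathcal H=(0,\infty)$, then $X\perp Y$ and $X\perp Y\mid Z$.

Part (ii) shows that an alternative can be hidden only at a sparse set of bandwidths. Part (i) reduces our question, apart from such a set, to finding the laws for which every bandwidth is neutral.

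## 3. CHARACTERIZATION BY SPLITTING

### 3.1 Arbitrary laws and coordinatewise bandwidths

A *coordinate subspace* is the span of a subset of the standard basis.

**Theorem 3 (Coordinate splitting)**—For every law of $(X,Y,Z)$, the following are equivalent.

- **i.** The neutral bandwidths $(h_1,\dots,h_r)$ form a set of positive Lebesgue measure.
- **ii.** Every diagonal bandwidth is neutral.
- **iii.** The law splits along a coordinate subspace.

In particular, if $r=1$, then $\mathcal H$ is sparse unless $X\perp(Y,Z)$ or $Y\perp(X,Z)$.

The last conclusion resembles that of Yule (1903) for a binary $Z$ under marginal and conditional independence. Here $Z$ may have any distribution. Theorem 3 also determines the whole conditional independence structure of a vector observed with generic noise.

**Corollary 1**—Let $W=(W_1,\dots,W_m)$ be any random vector, and let $\widetilde W_j=W_j+h_jN_j$, where the $N_j$ are i.i.d. standard normal and independent of $W$. For Lebesgue almost every $(h_1,\dots,h_m)$, and for all disjoint index sets $A,B,C$,

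$$\widetilde W_A\perp\widetilde W_B\mid\widetilde W_C\quad\Longleftrightarrow\quad W_{A\cup C_1}\perp W_{B\cup(C\setminus C_1)}\ \text{ for some }C_1\subset C .$$

For these noise levels, an edge is absent from the conditional independence graph of $\widetilde W$ only if the variables divide into two independent groups that separate its endpoints.

### 3.2 A normal conditioning variable and a common bandwidth

When $r\ge2$, common bandwidths form a null set, so Theorem 3 does not cover them. Its proof then gives only that certain gradients are orthogonal at each point, and their directions may change from point to point. The next theorem produces one splitting valid everywhere.

**Theorem 4 (Orthogonal splitting)**—Let $Z$ be normal with nonsingular covariance matrix $\Sigma$, and let the law of $(X,Y)$ given $Z$ be arbitrary. The following are equivalent.

- **i.** $\sum_{h\in\mathcal H}h^2=\infty$.
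- **ii.** $\mathcal H=(0,\infty)$.
- **iii.** The law splits.

The subspace in (iii) is necessarily invariant under $\Sigma$. If the eigenvalues of $\Sigma$ are distinct, the principal components of $Z$ are therefore divided between $X$ and $Y$.

To state the result behind Theorem 4, write $T_Va(x)=E\,a(x+V^{1/2}N)$ for a bounded measurable $a$. Let $\operatorname{sp}(a)$ be the support of the distributional Fourier transform $\hat a$, with the convention $\operatorname{sp}(e^{i\langle\xi,\cdot\rangle})=\{\xi\}$. For $J\subset\{1,\dots,r\}$, let $\xi_J$ be the projection of $\xi$ onto the coordinates in $J$.

**Theorem 5 (Orthogonality of spectra)**—Let $V(\tau)=\operatorname{diag}(v_1(\tau),\dots,v_r(\tau))$, where

$$v_j(\tau)=\tau\quad(j\in J),\qquad v_j(\tau)=(\delta_j+e_j/\tau)^{-1}\quad(j\notin J),$$

with $\delta_j>0$ and $e_j\in\{0,1\}$. Suppose that bounded measurable real functions $a,b,c$ satisfy

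$$T_{V(\tau)}a\cdot T_{V(\tau)}b=T_{V(\tau)}c\quad\text{on }\mathbb R^r \tag{2}$$

for all $\tau$ in a nonempty open subinterval of $(0,\infty)$. Then $\langle\xi_J,\eta_J\rangle=0$ for all $\xi\in\operatorname{sp}(a)$ and $\eta\in\operatorname{sp}(b)$.

For $V(\tau)=\tau I$, equation (2) says that the product of two bounded solutions of the heat equation is another solution. This case has the following statistical form.

**Corollary 2**—If two bounded measurable real statistics are uncorrelated under $N(\mu,\sigma^2I)$ for all $(\mu,\sigma)$ in a nonempty open subset of $\mathbb R^r\times(0,\infty)$, then there is a subspace $\mathcal E$ such that they equal almost everywhere a function of $\pi_{\mathcal E}x$ and a function of $\pi_{\mathcal E^\perp}x$. In particular, they are independent.

Boundedness cannot be omitted. The functions $x_1^2-x_2^2$ and $x_1x_2$ are uncorrelated for all $(\mu,\sigma)$, because they and their product are harmonic.

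### 3.3 Consequences for the test statistic

Combining Theorems 1–4 gives the following answer to our question.

**Corollary 3**—Suppose that $E|X|^2+E|Y|^2<\infty$ and that $Z$ has a density.

- **i.** If the law splits along a coordinate subspace, then $E\mathscr S_n=0$ for every diagonal $H$. Otherwise $E\mathscr S_n>0$ for almost every diagonal $H$.
- **ii.** Let $H=hI$, and let $Z$ be scalar or normal. If the law splits, then $E\mathscr S_n=0$ for every $h$. Otherwise $E\mathscr S_n>0$ for every $h$ outside a sparse set.

Consider, for instance, deterministic bandwidths $h=Cn^{-1/(r+4)}$ of the rule-of-thumb order. In the second case of (ii), sparseness implies that only $O(m^{2/(r+4)})$ of the sample sizes $n\le m$ can have $E\mathscr S_n=0$.

## 4. COUNTEREXAMPLES

In all three examples, $X\perp Y\mid Z$ and the law does not split. Examples 1 and 2 show that the exceptional bandwidths cannot be removed from our results. Example 3 shows that Theorem 4 fails without normality. The variables $\varepsilon_1,\varepsilon_2$ are independent standard normal errors.

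**Ex1** Let $X$ be uniform on $\{0,1\}$, fix an integer $m\ge2$, and define

$$Z=X+\varepsilon_1,\qquad Y=\cos(2\pi mZ)+\varepsilon_2 .$$

Put $v=h^2/(1+h^2)$. Given $X=x$ and $Z_h=z$, the variable $Z$ is normal with mean $(1-v)z+vx$ and variance $v$. If $mv$ is an integer, the conditional law of $Y$ does not depend on $x$. Otherwise its mean,

$$e^{-2\pi^2m^2v}\cos\{2\pi m((1-v)z+vx)\},$$

depends on $x$ for almost every $z$. Therefore

$$\mathcal H=\bigl\{\sqrt{j/(m-j)}:\ j=1,\dots,m-1\bigr\}.$$

Thus even for $r=1$, no fixed finite number of neutral bandwidths forces splitting. The use of periodicity is the same as in the lognormal moment example of Stieltjes (1894).

**Ex2** Fix distinct positive numbers $t_1,\dots,t_m$. Let $Z_j\sim N(0,1/j)$, $j=1,\dots,m+1$, be independent, and define

$$X=\sum_jZ_j+\varepsilon_1,\qquad Y=\sum_j\beta_jZ_j+\varepsilon_2 .$$

With $s=h^{-2}$, we have $\operatorname{Cov}(X,Y\mid Z_h)=\sum_j\beta_j/(s+j)$. By partial fractions, choose the $\beta_j$ so that this equals

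$$\prod_{i=1}^m(s-t_i^{-2})\Big/\prod_{j=1}^{m+1}(s+j).$$

Then $\mathcal H=\{t_1,\dots,t_m\}$. Every finite set is therefore the exceptional set in Theorem 4 for some law, in a sufficiently large dimension.

**Ex3** Let $X,Y$ be independent and uniform on $\{-1,1\}$, and let $0<\rho<1/\sqrt2$. Given $(X,Y)=(x,y)$, let

$$Z\sim N(0,I+M_{xy}),\qquad M_{xy}=\rho\begin{pmatrix}x&y\\y&-x\end{pmatrix}.$$

The matrix $M_{xy}$ has trace zero and satisfies the Pauli matrix identity $M_{xy}^2=2\rho^2I$. Put $t=1+h^2$ and $D=t^2-2\rho^2$. Then $tI+M_{xy}$ has determinant $D$ and inverse $(tI-M_{xy})/D$. For every $h\ge0$, the density of $Z_h$ given $(x,y)$ is therefore

$$\frac1{2\pi\sqrt D}\exp\Bigl\{\frac{-t|z|^2+\rho x(z_1^2-z_2^2)+2\rho yz_1z_2}{2D}\Bigr\}.$$

This is a function of $(x,z)$ times a function of $(y,z)$, so $\mathcal H=(0,\infty)$.

On the other hand, $P(X=1\mid Z=z)$ is a strictly increasing function of $z_1^2-z_2^2$, and $P(Y=1\mid Z=z)$ is a strictly increasing function of $z_1z_2$. Neither is constant along any direction of the plane. A splitting would require both $\mathcal E$ and $\mathcal E^\perp$ to contain the plane, which is impossible.

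Appending independent normal coordinates gives an example for every $r\ge2$. As $\rho\to0$, the law of $Z$ tends to the standard normal law in total variation.

## 5. DISCUSSION

At a fixed bandwidth, the CDIT statistic measures conditional dependence given a noisy copy of $Z$. In the settings of Corollary 3, its mean vanishes at a generic bandwidth exactly when the law splits, which is much more restrictive than conditional independence. Theorems 3 and 4 apply equally to a confounder measured with normal error. At generic error levels, nonlinear mechanisms cannot cancel the residual dependence in these settings unless the law splits.

Our results concern the mean of the statistic at nonrandom bandwidths. They do not determine the level of the test under local bootstrap calibration, which may reproduce part of the bias.

Three questions are not settled here. First, we have not classified the laws with $\mathcal H=(0,\infty)$ when $r\ge2$ and $Z$ is not normal. Example 3 shows that this class is strictly larger than the class of laws that split. Second, we do not know whether a sparse $\mathcal H$ can be infinite. Third, we do not know whether, for standard normal $Z$ and arbitrary randomized $X$ and $Y$, conditional independence together with one neutral bandwidth forces splitting.

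## APPENDIX A. TECHNICAL DETAILS

We first record the published results used below.

**Lemma 1**

- **i.** (Székely et al., 2007; Wang et al., 2015, Lemma 1.) For four i.i.d. pairs $(X_i,Y_i)$ with finite second moments, $Ed^s_{1234}$ is twelve times the squared distance covariance. It is zero if and only if $X_1\perp Y_1$.
- **ii.** (Blaschke condition; Duren, 1970, Chapter 11.) If a bounded holomorphic function on $\{\operatorname{Re}s>0\}$ is not identically zero, its positive real zeros satisfy $\sum s/(1+s^2)<\infty$.
- **iii.** (Titchmarsh, 1926.) Let $u,v$ be continuous complex functions on $[0,\infty)$ whose convolution vanishes on $[0,T]$. If $u(\lambda)\ne0$ and $v(\lambda')\neq0$, then $\lambda+\lambda'\ge T$.

Throughout, $g=g(X)$ and $k=k(Y)$ range over bounded measurable real functions. For bounded $\psi=\psi(X,Y)$, define

$$L_\psi(\theta,s)=E\Bigl[\psi\exp\Bigl(\sum_j\theta_jZ_j-\frac12\sum_js_jZ_j^2\Bigr)\Bigr],\qquad \Delta_{g,k}=L_1L_{gk}-L_gL_k ,$$

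where $Z_j$ now denotes the $j$th coordinate of $Z$. These functions are holomorphic for $\theta\in\mathbb C^r$ and $\operatorname{Re}s_j>0$, because the integrand is locally uniformly bounded.

**Lemma 2**—Let $s_j=h_j^{-2}$. The following are equivalent: (a) $H$ is neutral; (b) $X$ and $Y$ are independent under $E_{H,z}$ for a set of $z$ of positive Lebesgue measure; (c) $\Delta_{g,k}(\cdot,s)\equiv0$ for all $g,k$. In that case the independence in (b) holds for every $z$.

*Proof.* Expanding the kernel in (1) gives $E_{H,z}\psi=L_\psi(\theta,s)/L_1(\theta,s)$ with $\theta_j=s_jz_j$. Since $Z_H$ has a density, (a) implies (b). An entire function that vanishes on a subset of $\mathbb R^r$ of positive measure is zero, so (b) implies (c). Finally, (c) gives independence for every $z$, and hence (a). ∎

**Lemma 3**—Let $u$ be bounded and measurable on $\mathbb R^r$.

- **i.** If $V$ is positive semidefinite and $T_Vu=0$ almost everywhere, then $u=0$ almost everywhere.
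- **ii.** If $\operatorname{sp}(u)$ lies in a subspace $\mathcal E$, then $u$ equals almost everywhere a function of $\pi_{\mathcal E}x$.

*Proof.* For (i), the Fourier transform of $T_Vu$ is $e^{-\langle\zeta,V\zeta\rangle/2}\hat u$, and the multiplier is smooth and nowhere zero.

For (ii), take a Schwartz function $\chi$ with $\hat\chi$ compactly supported, and let $v\in\mathcal E^\perp$. The distribution $\hat\chi\hat u$ has finite order and is supported where $\langle v,\zeta\rangle=0$. It is therefore annihilated by a power of $\langle v,\zeta\rangle$. Hence $\chi*u$ is a polynomial on each line parallel to $v$, and being bounded, it is constant on each such line. Now let $\chi$ run through an approximate identity. ∎

### A.1 Proof of Theorem 1

The summands of $\mathscr S_n$ are integrable because $K_H$ is bounded. Fix a summand and condition on the value $z$ of its fifth conditioning variable. By (1), the conditional mean is $f_H^4(z)$ times the mean of $d^s_{1234}$ for four independent pairs with the law $E_{H,z}$. By Lemma 1(i), this is $12f_H^4(z)\mathscr D_H^2(z)$, which proves the formula.

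If $Z$ has a density and the mean is zero, then $\mathscr D_H$ vanishes on a set of positive Lebesgue measure, so $H$ is neutral by Lemma 2. Conversely, if $H$ is neutral, Lemma 2 gives $\mathscr D_H\equiv0$. ∎

### A.2 Proof of Theorem 2

**i.** Suppose that $h_0\notin\mathcal H$, and write $\mathbf 1=(1,\dots,1)$. An entire function that vanishes on $i\mathbb R^r$ is zero. By Lemma 2, there are therefore $g,k$ and $\xi\in\mathbb R^r$ such that

$$F(s)=\Delta_{g,k}(i\xi,s\mathbf 1)$$

is nonzero at $s=h_0^{-2}$. The function $F$ is bounded and holomorphic on $\operatorname{Re}s>0$, and it vanishes at $h^{-2}$ for each $h\in\mathcal H$. Lemma 1(ii) gives $\sum_{\mathcal H}h^2/(1+h^4)<\infty$, so $\mathcal H$ is sparse.

Under the exponential moment condition, $F$ is bounded and holomorphic on $\operatorname{Re}s>-2\varepsilon$. Lemma 1(ii) on this half-plane gives $\sum_{\mathcal H}(1+h^{-2})^{-1}<\infty$, which implies $\sum_{\mathcal H}h^2<\infty$.

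**ii.** Letting $s\downarrow0$ in $\Delta_{g,k}(0,s\mathbf 1)=0$ gives $X\perp Y$.

For a bounded Lipschitz function $u$,

$$E\bigl|E[u(Z)\mid Z_h]-u(Z)\bigr|\le2E|u(Z)-u(Z_h)|\longrightarrow0\qquad(h\to0).$$

By approximation in $L^1$, the left side tends to zero for every bounded measurable $u$. Since $(X,Y)\perp Z_h\mid Z$, it follows that $E[\psi\mid Z_h]\to E[\psi\mid Z]$ in $L^1$. Passing to the limit in $E[gk\mid Z_h]=E[g\mid Z_h]E[k\mid Z_h]$ gives $X\perp Y\mid Z$. ∎

### A.3 Proof of Theorem 3 and Corollary 1

The implication (iii) ⇒ (ii) was noted after Definition 3, and (ii) ⇒ (i) is immediate. Assume (i). By Lemma 2 and analyticity in $s$, every $\Delta_{g,k}$ vanishes on the connected set $\Omega=\mathbb R^r\times(0,\infty)^r$. On $\Omega$, the functions $\ell=\log L_1$ and $w_\psi=L_\psi/L_1$ are real analytic, and

$$w_{gk}=w_gw_k. \tag{A.1}$$

**Step 1: dividing the coordinates.** We use the product rule for posterior means, familiar from filtering and stochastic localization (Eldan, 2013). Write $\partial_j=\partial/\partial\theta_j$. From $\partial_{s_j}L_\psi=-\frac12\partial_j^2L_\psi$ we obtain

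$$\partial_{s_j}w_\psi+\tfrac12\partial_j^2w_\psi+\partial_j\ell\,\partial_jw_\psi=0. \tag{A.2}$$

Applying (A.2) to $g$, $k$ and $gk$, and using (A.1), we find

$$\partial_jw_g\,\partial_jw_k=0\qquad\text{for all }j,g,k .$$

Let $J$ be the set of $j$ for which $\partial_jw_g\not\equiv0$ for some $g$. A product of nonzero analytic functions on $\Omega$ is nonzero, so $\partial_jw_k\equiv0$ for all $j\in J$ and all $k$. Thus $w_g$ does not depend on $\theta_{J^c}$, and $w_k$ does not depend on $\theta_J$.

**Step 2: factorizing $L_1$.** Let $j\in J$ and $m\notin J$, and choose $g$ with $\partial_jw_g\not\equiv0$. Differentiating (A.2) for $w_g$ with respect to $\theta_m$ leaves

$$\partial_m\partial_j\ell\cdot\partial_jw_g=0 .$$

Hence $\partial_m\partial_j\ell\equiv0$. At $s=\mathbf 1$ we can therefore write $L_1=\alpha(\theta_J)\beta(\theta_{J^c})$, and (A.1) becomes

$$L_{gk}(\theta,\mathbf 1)=(w_g\alpha)(\theta_J)\cdot(w_k\beta)(\theta_{J^c}). \tag{A.3}$$

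**Step 3: independence.** Let $Q$ be the probability measure with $dQ/dP$ proportional to $e^{-|Z|^2/2}$. By (A.3), the $Q$-expectation of

$$g(X)e^{\langle\theta_J,Z_J\rangle}\cdot k(Y)e^{\langle\theta_{J^c},Z_{J^c}\rangle}$$

is a function of $(g,\theta_J)$ times a function of $(k,\theta_{J^c})$. Setting each factor of the integrand equal to one in turn shows that it is the product of the two separate expectations. By uniqueness of Laplace transforms, $(X,Z_J)$ and $(Y,Z_{J^c})$ are independent under $Q$. Since $dP/dQ$ is a function of $Z_J$ times a function of $Z_{J^c}$, they are also independent under $P$. This is (iii). The assertion for $r=1$ follows from Theorem 2(i).

For Corollary 1, condition on $\widetilde W_C$. The conditional characteristic function of $(\widetilde W_A,\widetilde W_B)$ is that of $(W_A,W_B)$ multiplied by a nowhere vanishing function of product form. Thus $\widetilde W_A\perp\widetilde W_B\mid\widetilde W_C$ if and only if $W_A\perp W_B\mid\widetilde W_C$. This settles the case of empty $C$. For the finitely many remaining triples, apply Theorem 3 and take the union of the exceptional null sets. ∎

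### A.4 Proof of Theorem 5 and Corollary 2

The idea is to regard both sides of (2) as Laplace transforms in $\tau$ and to compare the left endpoints of the supports of their inverse transforms.

**Step 1: continuation and bounds.** Put $\omega_j=1/v_j(\tau)$, so that $\operatorname{Re}\omega_j>0$ when $\operatorname{Re}\tau>0$. For a bounded complex function $u$, the formula

$$T_{V(\tau)}u(x)=\int u(z)\prod_j\Bigl(\frac{\omega_j}{2\pi}\Bigr)^{1/2}e^{-\omega_j(z_j-x_j)^2/2}\,dz$$

defines a holomorphic function on $\mathbb C^r\times\{\operatorname{Re}\tau>0\}$. Hence (2) holds on this whole domain. Integrating the modulus of the kernel gives

$$|T_{V(\tau)}u(x)|\le\|u\|_\infty\prod_j\Bigl(\frac{|\omega_j|}{\operatorname{Re}\omega_j}\Bigr)^{1/2}\exp\Bigl\{\frac{|\omega_j|^2(\operatorname{Im}x_j)^2}{2\operatorname{Re}\omega_j}\Bigr\}.$$

Suppose that $\operatorname{Re}\tau\ge1$. Since $|\arg\omega_j|\le|\arg\tau|$, we have $|\omega_j|/\operatorname{Re}\omega_j\le|\tau|$. The ratio $|\omega_j|^2/\operatorname{Re}\omega_j$ equals $1/\operatorname{Re}\tau$ for $j\in J$, and is at most $(1+\delta_j)^2/\delta_j$ otherwise. Therefore

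$$|T_{V(\tau)}u(x)|\le\|u\|_\infty|\tau|^{r/2}e^{C|\operatorname{Im}x|^2},\qquad\operatorname{Re}\tau\ge1. \tag{A.4}$$

**Step 2: an imaginary shift.** Fix $y\in\mathbb R^r$ with $y=y_J$, and let $u_y(z)=u(z)e^{i\langle y,z\rangle}$. Then $\operatorname{sp}(u_y)=\operatorname{sp}(u)+y$. Expanding the square in the kernel gives, for real $x$,

$$T_{V(\tau)}u(x+i\tau y)=e^{\tau|y|^2/2-i\langle y,x\rangle}\,T_{V(\tau)}u_y(x).$$

Evaluating (2) at $x+i\tau y$, we obtain

$$T_{V(\tau)}a_y(x)\,T_{V(\tau)}b_y(x)=e^{-\tau|y|^2/2+i\langle y,x\rangle}\,T_{V(\tau)}c_y(x). \tag{A.5}$$

**Step 3: inversion.** Let $M=r+2$ and define

$$m_a(x,\lambda)=\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}\tau^{-M}\,T_{V(\tau)}a_y(x)\,e^{\lambda\tau}\,d\tau .$$

Define $m_b$ in the same way, and $m_c$ with $2M$ in place of $M$. By (A.4), the factor multiplying $e^{\lambda\tau}$ is $O(|\tau|^{-2})$ on $\operatorname{Re}\tau\ge1$, locally uniformly in $x$. Each of the three functions is thus continuous in $\lambda$ and entire in $x$. Each is also bounded by $Ce^\lambda$, uniformly over real $x$.

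Closing the contour to the right shows that they vanish for $\lambda\le0$. By Fubini's theorem and Cauchy's formula,

$$\int_0^\infty e^{-\tau\lambda}m_a(x,\lambda)\,d\lambda=\tau^{-M}T_{V(\tau)}a_y(x),\qquad\operatorname{Re}\tau>1, \tag{A.6}$$

with corresponding formulas for $m_b$ and $m_c$. Uniqueness of Laplace transforms turns (A.5) into

$$\bigl(m_a(x,\cdot)*m_b(x,\cdot)\bigr)(\lambda)=e^{i\langle y,x\rangle}\,m_c\bigl(x,\lambda-|y|^2/2\bigr). \tag{A.7}$$

For every real $x$, this convolution therefore vanishes on $[0,|y|^2/2]$.

**Step 4: detecting the spectrum.** We claim that if $\xi\in\operatorname{sp}(a)$ and $\alpha>|\xi_J+y|^2/2$, then $m_a(\cdot,\lambda)\not\equiv0$ for some $\lambda\in(0,\alpha)$.

Suppose not. Then (A.6) and the uniform bound on $m_a$ give

$$\|T_{V(\tau)}a_y\|_\infty\le C\tau^Me^{-\alpha\tau},\qquad\tau\ge2 .$$

Choose $\alpha'$ strictly between $|\xi_J+y|^2/2$ and $\alpha$. Let $\chi$ be any smooth function with compact support in $\{\zeta:|\zeta_J|^2/2<\alpha'\}$, and put

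$$\chi_\tau(\zeta)=\chi(\zeta)\,e^{\langle\zeta,V(\tau)\zeta\rangle/2}.$$

For $j\notin J$ we have $v_j(\tau)\le1/\delta_j$. The derivatives of $\chi_\tau$ of order at most $r+1$ are therefore bounded by $C\tau^{r+1}e^{\alpha'\tau}$, and they are supported in a fixed compact set. It follows that $\|\hat\chi_\tau\|_1\le C\tau^{r+1}e^{\alpha'\tau}$. Consequently,

$$|\langle\widehat{a_y},\chi\rangle|=\bigl|\langle\widehat{T_{V(\tau)}a_y},\chi_\tau\rangle\bigr|\le\|T_{V(\tau)}a_y\|_\infty\|\hat\chi_\tau\|_1\le C\tau^{M+r+1}e^{-(\alpha-\alpha')\tau}.$$

Letting $\tau\to\infty$ shows that $\widehat{a_y}$ vanishes near $\xi+y$. This contradicts $\xi\in\operatorname{sp}(a)$ and proves the claim. The same claim holds for $b$.

**Step 5: orthogonality.** Take $\xi\in\operatorname{sp}(a)$ and $\eta\in\operatorname{sp}(b)$, and let $\alpha>|\xi_J+y|^2/2$ and $\beta>|\eta_J+y|^2/2$. Step 4 supplies $\lambda<\alpha$ and $\lambda'<\beta$ such that the entire functions $m_a(\cdot,\lambda)$ and $m_b(\cdot,\lambda')$ are not identically zero. There is then a real $x$ at which both are nonzero. Lemma 1(iii) and (A.7) give $\lambda+\lambda'\ge|y|^2/2$. Letting $\alpha$ and $\beta$ decrease to their lower bounds, we obtain

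$$|\xi_J+y|^2+|\eta_J+y|^2\ge|y|^2 .$$

This holds for every $y=y_J$. The choice $y=-\xi_J-\eta_J$ gives $\langle\xi_J,\eta_J\rangle\le0$. Since $b$ is real, $-\eta$ also lies in $\operatorname{sp}(b)$. Hence $\langle\xi_J,\eta_J\rangle=0$, which proves Theorem 5.

For Corollary 2, call the statistics $a$ and $b$. Analyticity in $\mu$ gives (2) with $V(\tau)=\tau I$ and $c=ab$, for an interval of values $\tau=\sigma^2$. Let $\mathcal E$ be the span of $\operatorname{sp}(a)$. By Theorem 5, $\operatorname{sp}(b)\subset\mathcal E^\perp$, and Lemma 3(ii) completes the proof. ∎

### A.5 Proof of Theorem 4

Theorem 2(i) shows that (i) and (ii) are equivalent, and (iii) ⇒ (ii) was noted after Definition 3. Assume (ii).

After a translation and a rotation, $Z$ is centered and $\Sigma^{-1}$ is diagonal. Let $\kappa_1<\dots<\kappa_d$ be its distinct diagonal entries, with corresponding index sets $J_1,\dots,J_d$. Put

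$$a(z)=E[g\mid Z=z],\qquad b(z)=E[k\mid Z=z],\qquad c(z)=E[gk\mid Z=z].$$

For $m=1,\dots,d+1$, let $V_m(s)$ be the diagonal matrix whose entries on $J_l$ are $1$ if $l<m$ and $(\kappa_l+s)^{-1}$ if $l\ge m$. We prove by induction on $m$ that

$$T_{V_m(s)}a\cdot T_{V_m(s)}b=T_{V_m(s)}c\qquad\text{for all }s>0\text{ and all }g,k, \tag{A.8}$$

splitting one eigenspace at each stage.

**Step 1: the case $m=1$.** Let $s=h^{-2}$. Given $Z_h=z$, the vector $Z$ is normal with covariance $V_1(s)$ and mean $sV_1(s)z$. This mean ranges over $\mathbb R^r$ as $z$ does. Since $(X,Y)\perp Z_h\mid Z$, neutrality and Lemma 2 give (A.8) for $m=1$.

**Step 2: splitting an eigenspace.** Assume (A.8) for some $m\le d$, and put $\tau=(\kappa_m+s)^{-1}$, which ranges over $(0,1/\kappa_m)$. For $l>m$, the entries of $V_m(s)$ on $J_l$ are $(\kappa_l-\kappa_m+1/\tau)^{-1}$. Thus Theorem 5 applies with $J=J_m$.

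Let $\mathcal F_m$ be the span of the vectors $\xi_{J_m}$, over all $g$ and all $\xi\in\operatorname{sp}(a)$. Let $\mathcal G_m$ be its orthogonal complement within the $m$th eigenspace. Every $\operatorname{sp}(a)$ is orthogonal to $\mathcal G_m$ by definition, and every $\operatorname{sp}(b)$ is orthogonal to $\mathcal F_m$ by Theorem 5. By Lemma 3(ii), we may take $a$ invariant under translations in $\mathcal G_m$ and $b$ invariant under translations in $\mathcal F_m$.

**Step 3: the induction step.** Let $U_t$ denote Gaussian smoothing with variance $t$ in the coordinates $J_m$. Then $T_{V_m(s)}=U_\tau R$ and $T_{V_{m+1}(s)}=U_1R$, where $R$ smooths the remaining coordinates. The functions $Ra$ and $Rb$ inherit the invariances of $a$ and $b$. The projections of an isotropic normal vector onto $\mathcal F_m$ and $\mathcal G_m$ are independent, so

$$U_t(Ra)\,U_t(Rb)=U_t(Ra\cdot Rb)\qquad\text{for every }t>0. \tag{A.9}$$

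By (A.8) and (A.9), $U_\tau(Ra\cdot Rb-Rc)=0$. Lemma 3(i) gives $Ra\cdot Rb=Rc$ almost everywhere. Applying $U_1$ and using (A.9) again yields (A.8) for $m+1$, first almost everywhere and then everywhere by continuity.

**Step 4: conclusion.** Let $\mathcal E=\mathcal F_1\oplus\dots\oplus\mathcal F_d$. For all $g$ and $k$, we have $\operatorname{sp}(a)\subset\mathcal E$ and $\operatorname{sp}(b)\subset\mathcal E^\perp$. By Lemma 3(ii), $a$ is a function of $\pi_{\mathcal E}z$ and $b$ is a function of $\pi_{\mathcal E^\perp}z$. Equation (A.8) with $m=d+1$ gives

$$T_Ic=T_Ia\cdot T_Ib=T_I(ab),$$

so $c=ab$ almost everywhere. The subspace $\mathcal E$ is invariant under $\Sigma$, and hence $\pi_{\mathcal E}Z$ and $\pi_{\mathcal E^\perp}Z$ are independent. For bounded measurable $u$ and $v$, it follows that

$$\begin{aligned}
E[g(X)u(\pi_{\mathcal E}Z)\,k(Y)v(\pi_{\mathcal E^\perp}Z)]
&=E[a(Z)u(\pi_{\mathcal E}Z)\,b(Z)v(\pi_{\mathcal E^\perp}Z)]\\
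&=E[g(X)u(\pi_{\mathcal E}Z)]\;E[k(Y)v(\pi_{\mathcal E^\perp}Z)] .
\end{aligned}$$

Thus the law splits along $\mathcal E$. ∎
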